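# One Sample Suffices: A Sharp Convergence Theory For Half-Space Projected Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

Half-Space Stochastic Projected Gradient (HSPG) is the optimizer behind the Only-Train-Once pruning framework. However, its convergence theorem needs a nearly optimal starting point and growing mini-batches, and controls only a subsequence of the gradients. We give a global theory for every batch size, in two parts. (i) We determine in closed form the exact worst-case limiting gradient norm of HSPG. It is positive for every fixed half-space parameter $\epsilon<1$, even with exact gradients, once some group has two variables. (ii) We show that tying $\epsilon$ to the step size removes this floor. With one sample per step and any starting point, the gradient on the nonzero groups then tends to zero almost surely, and the zero groups are identified in finite time under a condition weaker than strict complementarity. For convex or tame losses, an occasional test that revives zero groups gives almost sure stationarity for the full problem.

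## 1 Introduction

Structured pruning of a neural network can be posed as training with a group-sparsity penalty. Only-Train-Once (OTO) [1] chooses the groups so that a zero group can be deleted without changing the output. The optimizer must therefore converge and also produce exact zeros. OTO uses HSPG, which deletes a group when a stochastic gradient step leaves a half-space controlled by a parameter $\epsilon\in[0,1)$.

The main theorem of [1] (its Theorem 1) leaves three gaps. (i) It assumes an iterate close to a global minimizer and a batch size that grows linearly. (ii) It concludes only that the lower limit of the expected gradient norm is zero, with probability $1-\tau$, and it does not show that all zero groups are found. (iii) Its proof rests on a sufficient decrease lemma that omits the curvature of the Euclidean norm. Section 4 shows that this lemma is false for groups of two or more variables.

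In this paper, we measure the effect of that curvature exactly and then remove it. Our contributions are the following.

- **Exact Stationarity Floor.** Suppose that $m$ groups have at least two variables, the penalty weight is $\lambda$, and the gradient variance is at most $\sigma^2$. From any starting point, the long-run average of the squared gradient norm on the nonzero groups is almost surely at most
$$\Gamma:=\min\Big\{m\lambda^2,\ \frac{\kappa+\sqrt{\kappa^2+4\kappa\sigma^2}}{2}\Big\},\qquad \kappa:=\frac{m\lambda^2(1-\epsilon)}{2}. \tag{1}$$
No smaller constant is valid, for any values of the parameters (Theorem 1, Proposition 1).

- **Convergence With One Sample.** For step sizes $\alpha_k$, take $\epsilon_k=1-\alpha_k/\gamma$ with a constant $\gamma$. Then that gradient tends to zero along the whole sequence, almost surely, for nonconvex losses and any starting point (Theorem 2). We also give rates (Corollary 1).

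- **Identification Without Strict Complementarity.** A vanishing group is deleted in finite time whenever the *convex hull* of its sample gradients meets the open ball of radius $\lambda$. Strict complementarity asks this of their *mean* (Theorem 2).

- **Full Stationarity From Any Start.** For convex or tame losses, a test using $O(\log^5K)$ extra samples in $K$ iterations gives $\operatorname{dist}(0,\partial\psi(x_k))\to0$ almost surely, where $\psi$ is the penalized objective. The identification guarantee is retained (Theorem 3).

## 2 Related Work

Half-space methods are the closest to this paper. HSPG first appeared in [2] and extends the orthant step of [3]. The identification theorem of [2] requires strict complementarity for every mini-batch and an iterate within $O(\alpha_k)$ of the solution. AdaHSPG+ [4] obtains stronger convergence by adding variance reduction and adaptive support prediction. OTOv2 [5] changes the problem to one with a prescribed sparsity level. Our Theorems 1 and 2 concern the original update with plain stochastic gradients.

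Support identification is also known for dual averaging [6, 8] and variance-reduced proximal methods [7, 9]. The strongest nonconvex result we know is for Norm-SGD [10], which converges globally without variance reduction and identifies the active manifold on definable problems. It covers more regularizers and noise models than we do. These identification theorems all assume strict complementarity. That assumption is relaxed in [11] for sufficiently large batches, under a hypothesis on the iterates, and in [12] for a deterministic thresholding method. Theorem 3 relaxes it with one sample per step and no hypothesis on the iterates.

Several of our tools have precedents. Smoothed potentials for nonsmooth stochastic methods are developed in [13]. Our constant $\gamma$ plays the role of the fixed proximal parameter of [10]. Cycles of rescaled iterates are used in [14, 15] to build counterexamples for subgradient descent. Freeing zero variables by comparing two residuals is an active-set idea used, for example, in [16].

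## 3 HSPG With Any Batch Size

### 3.1 Structured-Sparsity Problem

Let $\mathcal G$ partition the $n$ coordinates into $p$ groups. We call a group *wide* if it has at least two coordinates, and let $m$ be the number of wide groups. For $\lambda>0$ and a smooth loss $f$, the problem is
$$\min_{x\in\mathbb R^n}\ \psi(x):=f(x)+\lambda\sum_{g\in\mathcal G}\|x_g\|. \tag{2}$$
Let $I(x):=\{g:x_g\ne0\}$. Define the *reduced gradient* $G(x)$ and the *violation* $v(x)$ by
$$G(x)_g:=\nabla_gf(x)+\lambda\frac{x_g}{\|x_g\|}\quad(g\in I(x)),\qquad v(x)_g:=\Big(1-\frac{\lambda}{\|\nabla_gf(x)\|}\Big)_+\nabla_gf(x)\quad(g\notin I(x)),$$
with all other blocks equal to zero. Then
$$\operatorname{dist}(0,\partial\psi(x))^2=\|G(x)\|^2+\|v(x)\|^2. \tag{3}$$
The proof in [1] estimates the gradient on the nonzero groups, which is $G$. HSPG never restores a zero group, so it cannot control $v$ from an arbitrary starting point. For example, $x=0$ is always a fixed point.

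### 3.2 Half-Space Step

**Outline.** HSPG takes $N$ subgradient steps (the Initialization Stage) and then switches to Half-Space Steps. We condition on the first stage and treat $x_N$ as an arbitrary point. For $k\ge N$, write
$$G_k:=G(x_k),\qquad \rho_{k,g}:=\|x_{k,g}\|,\qquad u_{k,g}:=x_{k,g}/\rho_{k,g}\quad(g\in I(x_k)).$$
Let $\nu_k$ be $G_k$ with $\nabla f(x_k)$ replaced by a stochastic gradient. The step forms $\tilde x=x_k-\alpha_k\nu_k$. It obtains $x_{k+1}$ by *projecting* to zero each group with $\langle\tilde x_g,x_{k,g}\rangle<\epsilon_k\rho_{k,g}^2$. Equivalently, the set of projected groups is
$$D_k:=\Big\{g\in I(x_k):\ \langle u_{k,g},\nu_{k,g}\rangle>\frac{\rho_{k,g}}{\gamma_k}\Big\},\qquad \gamma_k:=\frac{\alpha_k}{1-\epsilon_k}\ge\alpha_k. \tag{4}$$
The surviving groups are $S_k:=I(x_k)\setminus D_k$.

**Origin of the Floor.** The penalty has curvature $\lambda/\rho_{k,g}$ in directions orthogonal to $u_{k,g}$. When $\rho_{k,g}$ is of order $\alpha_k$, sideways motion can cancel the pull toward zero. The test (4) sees only radial motion, so the group can circle the origin forever. To quantify this, we analyze the method with the Huber function
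$$h_\delta(\rho):=\min_{t\ge\delta}\Big(\frac{\rho^2}{2t}+\frac t2\Big)=\begin{cases}\rho^2/(2\delta)+\delta/2,&\rho\le\delta,\\ \rho,&\rho\ge\delta,\end{cases}$$
in place of the norm on wide groups. The resulting gradient error is purely radial, so (4) bounds its effect on every surviving group. Optimizing over $\delta$ gives the exact constant (Theorem 1 in Appendix A.3).

**Removing the Floor.** Formula (1) suggests letting $\epsilon_k$ tend to one. We use
$$\epsilon_k=1-\alpha_k/\gamma,\qquad\text{that is,}\qquad\gamma_k\equiv\gamma. \tag{5}$$
This only chooses a parameter of HSPG and has no extra cost. Under (5), noise helps identification, because a single sample that pushes a small group inward is enough to delete it (Theorem 2 in Appendix A.3).

### 3.3 Reviving Groups

If $x_N$ lies in the basin of a minimizer, (5) already gives full stationarity with high probability. From an arbitrary start, wrongly deleted groups must be allowed to return. Algorithm 1 does this, with $L$ a Lipschitz constant of $\nabla f$. Theorem 3 in Appendix A.4 shows that revival happens only finitely often.

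**Algorithm 1: HSPG with revival.** Given $x_N$ and $\gamma>0$, for $k=N,N+1,\dots$:

1. If $k=2^j$ with $j\ge1$, perform *test $j$*:
   - Average $j^4$ independent stochastic gradients at $x_k$. Use this average in place of $\nabla f(x_k)$ to form estimates $\hat G_j$ of $G(x_k)$ and $\hat v_j$ of $v(x_k)$.
   - If $\|\hat v_j\|^2\ge4L(\|\hat G_j\|+1/j)$, *revive*: set $x_k\leftarrow x_k-\hat v_j/L$ and $\gamma\leftarrow\min\{\gamma,j^{-3}\}$.
2. Take a Half-Space Step with a fresh sample and $\gamma_k=\max\{\gamma,\alpha_k\}$.

## 4 Worst-Case Instances

In this section, we solve the dynamics of HSPG on convex instances that satisfy Assumption 1 of Appendix A. In each one, the unique minimizer is $x^*=0$ and strict complementarity holds.

### 4.1 Quadratic Loss

**Exact Gradients.** Take one group in $\mathbb R^2$, $\lambda=1$, $\epsilon=0$, $\alpha_k=1/(k+1)$, and $f(x)=\frac12\|x-(4/5,0)\|^2$ on the unit ball. Substitution shows that
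$$x_k=\frac1{10k}\big(4,\ 3(-1)^k\big)$$
is a trajectory of HSPG, since consecutive iterates have a positive inner product. The group is never zero, and $\|G_k\|\ge3/5$.

Lemma 1 of [1] would make $\psi$ decrease by at least $\frac9{25}(\alpha_k-\alpha_k^2/2)$ at every step. This is impossible because $\sum\alpha_k=\infty$. Theorem 1 of [1] asserts only that some suitable step sizes exist, so the example refutes its key lemma rather than its literal wording.

**Matching the Floor.** The example extends to all parameter values.

**Proposition 1.** *Let $m\ge1$, $\lambda>0$, $\sigma\ge0$, $\epsilon\in[0,1)$ and $0<\Gamma'<\Gamma$. There is a convex instance with $m$ groups of size three and variance at most $\sigma^2$ with the following property. For every large $N$ there is a point $x_N$ with $\|x_N-x^*\|=O(1/N)$ from which HSPG, with $\alpha_k=1/(k+1)$ and $\epsilon_k\equiv\epsilon$, never produces a zero group and surely satisfies $\|G_k\|^2\ge\Gamma'$ for all $k\ge N$. If $\sigma=0$, groups of size two suffice.*

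*Proof.* Put
$$c:=\frac{\Gamma'}m,\qquad \sigma_0:=\frac{\sigma}{\sqrt m},\qquad \mu:=\sqrt{\lambda^2-c},\qquad R:=\frac{\lambda(c+\sigma_0^2)}{2c}.$$
The inequality $\Gamma'<\Gamma$ gives $c<\lambda^2$ and $\Gamma'^2<\kappa(\Gamma'+\sigma^2)$. The latter is equivalent to
$$1-\frac c{\lambda R}>\epsilon. \tag{6}$$

Let every block of $a$ equal $\mu e_1$. Set $f(x):=Hh_H(\|x-a\|)$ with $H:=\|a\|+1$. This function is convex and $1$-smooth, its gradient is bounded, and $\nabla f(x)=x-a$ on the unit ball. Since $\mu<\lambda$, the unique minimizer of $\psi$ is zero.

In each block, let $w$ be the normalized component of $x_g$ orthogonal to $e_1$, and let $w^\perp:=e_1\times w$. The noise in that block is $\pm\sigma_0w^\perp$ with a fair sign, or zero if $w$ is undefined.

Take $N\ge\sqrt mR$. We show by induction that every block of $z_k:=kx_k$ has the form
$$z_{k,g}=\frac R\lambda\big(\mu e_1+\sqrt c\,w\big),\qquad w\perp e_1,\quad\|w\|=1. \tag{7}$$
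Choose $x_N$ of this form. Given (7), we have $\|z_{k,g}\|=R$, $\|x_k\|\le1$ and $G_{k,g}=x_{k,g}+\sqrt c\,w$. In particular $\|G_{k,g}\|^2\ge c$. The trial point satisfies
$$(k+1)\tilde x_g=z_{k,g}-\sqrt c\,w\mp\sigma_0w^\perp.$$
The first coordinate of this vector is $R\mu/\lambda$. Its remaining part has squared norm $(R/\lambda-1)^2c+\sigma_0^2=(R/\lambda)^2c$. So it again has the form (7). Finally,
$$\frac{\langle\tilde x_g,x_{k,g}\rangle}{\|x_{k,g}\|^2}=\frac k{k+1}\Big(1-\frac c{\lambda R}\Big).$$
By (6), this exceeds $\epsilon$ for all $k\ge N$ when $N$ is large. Hence no group is projected. If $\sigma=0$, the direction $w^\perp$ is not needed. ∎

### 4.2 Finite-Sum Loss

The failure of a fixed $\epsilon$ does not depend on a special starting point or on the choice $\alpha_k=1/(k+1)$.

**Proposition 2.** *Let $\lambda=1$, $\epsilon\in[0,1)$ and $C:=3/(1-\epsilon)$. There are $\mu\in(0,1)$ and a convex loss $f=\frac12(f_++f_-)$ on one group $x=(a,b)\in\mathbb R^2$ with the following property. Suppose that $\alpha_N\le1/(C+4)$, that $\alpha_k/2\le\alpha_{k+1}\le\alpha_k$, and that $a_N\ge(C+1)\alpha_N$. Then single-sample HSPG with parameter $\epsilon$ has $x_k\neq0$ and $\|G_k\|\ge1-\mu$ for all $k\ge N$, whichever samples are drawn.*

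*Proof.* Let $c_0:=1-(1+(2C+8)^{-2})^{-1/2}$ and $\mu:=1-c_0/4$. Set $f_\pm(a,b):=\phi(a)\pm b$. Here $\phi$ is smooth, convex and bounded below, with $-\mu\le\phi'\le0$ everywhere and $\phi'=-\mu$ on $(-\infty,1]$.

Write $\rho_k=\|x_k\|$. Since $\|\nu_k\|\le3$, a projection requires $\rho_k<C\alpha_k$. Without a projection,
$$a_{k+1}=a_k-\alpha_k\big(\phi'(a_k)+a_k/\rho_k\big),\qquad b_{k+1}=(1-\alpha_k/\rho_k)b_k\mp\alpha_k.$$
In particular $|a_{k+1}-a_k|\le\alpha_k$ when $a_k>0$.

Suppose $a_k\ge(C+1)\alpha_k$. Then steps $k$ and $k+1$ do not project. It suffices to show $a_{k+2}\ge(C+1)\alpha_k$. This is immediate if $a_k\ge(C+3)\alpha_k$.

Otherwise $a_k,a_{k+1}\le(C+4)\alpha_k\le1$. The recursion gives $|b_k|+|b_{k+1}|\ge\alpha_k$, so $a_t/\rho_t\le1-c_0$ for some $t\in\{k,k+1\}$. Therefore
$$a_{k+2}-a_k\ge c_0\alpha_k/2-2(1-\mu)\alpha_k=0.$$
By induction the group is never zero, and $\|G_k\|\ge1-|\phi'(a_k)|\ge1-\mu$. ∎

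## 5 Conclusion And Future Work

HSPG with a fixed half-space parameter has the exact worst-case floor (1), and larger batches do not remove it. The schedule (5) removes it with one sample per step and identifies zero groups beyond strict complementarity. Revival extends these guarantees to full stationarity from any start.

Three questions remain. (i) For $\sigma>0$, the noise in Proposition 1 depends on the direction of the iterate, so for smooth finite sums we locate the worst case only in $[\kappa,\Gamma]$. (ii) Like [1], we assume bounded gradients. (iii) We prove that the residuals converge and the support stabilizes, but not that the iterates have a single limit in general.

## References

[1] T. Chen, B. Ji, T. Ding, B. Fang, G. Wang, Z. Zhu, L. Liang, Y. Shi, S. Yi, X. Tu. Only Train Once: A one-shot neural network training and pruning framework. NeurIPS, 2021.

[2] T. Chen, G. Wang, T. Ding, B. Ji, S. Yi, Z. Zhu. Half-space proximal stochastic gradient method for group-sparsity regularized problem. arXiv:2009.12078.

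[3] T. Chen et al. Orthant based proximal stochastic gradient method for $\ell_1$-regularized optimization. arXiv:2004.03639.

[4] Y. Dai, T. Chen, G. Wang, D. P. Robinson. An adaptive half-space projection method for stochastic optimization problems with group sparse regularization. TMLR, 2023.

[5] T. Chen et al. OTOv2: Automatic, generic, user-friendly. arXiv:2303.06862.

[6] S. Lee, S. J. Wright. Manifold identification in dual averaging for regularized stochastic online learning. JMLR, 2012.

[7] C. Poon, J. Liang, C.-B. Schönlieb. Local convergence properties of SAGA/Prox-SVRG and acceleration. arXiv:1802.02554.

[8] Z.-S. Huang, C.-p. Lee. Training structured neural networks through manifold identification and variance reduction. arXiv:2112.02612.

[9] Y. Dai, G. Wang, F. E. Curtis, D. P. Robinson. A variance-reduced and stabilized proximal stochastic gradient method with support identification guarantees for structured optimization. AISTATS, 2023.

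[10] J. Qiu, L. Jiang, A. Milzarek. A normal map-based proximal stochastic gradient method: Convergence and identification properties. arXiv:2305.05828.

[11] Z. Qin, J. Liang. Partial smoothness, subdifferentials and set-valued operators. arXiv:2501.15540.

[12] Z. Xia, M. Tao, G. Yin. KL-guided support selection and subspace cubic Newton methods for sparse optimization. arXiv:2611.22940.

[13] D. Davis, D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. SIAM J. Optim., 2019.

[14] J. Li. Nonminimizing attraction of stochastic subgradient methods on semialgebraic functions. arXiv:2610.11298.

[15] S. Li, J. Hu. Stochastic subgradient descent at sharply repulsive points: A bounded noise counterexample and Gaussian noise avoidance. arXiv:2610.07777.

[16] T. Chen, F. E. Curtis, D. P. Robinson. A reduced-space algorithm for minimizing $\ell_1$-regularized convex functions. SIAM J. Optim., 2017.

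[17] H. Attouch, J. Bolte, P. Redont, A. Soubeyran. Proximal alternating minimization and projection methods for nonconvex problems: An approach based on the Kurdyka–Łojasiewicz inequality. Math. Oper. Res., 2010.

## Appendix A. Convergence Analysis

**Organization.**

- Section A.1 proves a decrease inequality for a smoothed objective.
- Section A.2 bounds the radial gradient by the probability of a projection.
- Section A.3 proves Theorems 1 and 2 and the rates, followed by two support lemmas.
- Section A.4 proves Theorem 3 for Algorithm 1.

We write $\mathbb E_k$ and $\mathbb P_k$ for conditioning on everything that precedes the sample used in $\nu_k$.

**Assumption 1.**

- **(A1-1)** $f$ is bounded below and $\nabla f$ is $L$-Lipschitz.
- **(A1-2)** Stochastic gradients are conditionally unbiased. The one used at step $k$ has conditional variance at most a deterministic number $\sigma_k^2$, and $\sigma:=\limsup_k\sigma_k<\infty$.
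- **(A1-3)** All gradients and stochastic gradients of $f$ have norm at most $M-\lambda\sqrt p$.

**Assumption 2.** The step sizes are deterministic and nonincreasing, with $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$.

Apart from monotonicity of the steps, these correspond to the standing conditions used in [1]. They imply that $\|G_k\|,\|\nu_k\|\le M$, that $f$ and $\psi$ are $M$-Lipschitz, and that $\psi$ has compact sublevel sets. We repeatedly use that a martingale with increments bounded by a constant times $\alpha_k$ converges almost surely.

### A.1 Sufficient Decrease of the Smoothed Objective

Let $\psi_\delta$ be $\psi$ with $\|x_g\|$ replaced by $h_\delta(\|x_g\|)$ on every wide group. It is nondecreasing in $\delta$, and $\psi\le\psi_\delta\le\psi+m\lambda\delta/2$.

**Lemma 1.** *Under Assumption 1, every Half-Space Step satisfies $\|x_{k+1}-x_k\|\le\gamma_kM$. Moreover, for every $\delta>0$,*
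$$\psi_\delta(x_{k+1})\le\psi_\delta(x_k)-\alpha_k\langle G_k,\nu_k\rangle+\frac{\alpha_k^2}2\Big(L+\frac\lambda\delta\Big)\|\nu_k\|^2+\alpha_k\lambda B_k+2\gamma_kM^2|D_k|, \tag{8}$$
*where*
$$B_k:=\sum_{g\in S_k\text{ wide}}\Big(1-\frac{\rho_{k,g}}\delta\Big)_+\langle u_{k,g},\nu_{k,g}\rangle\le\frac{m\delta}{4\gamma_k}. \tag{9}$$

*Proof.* By (4), each block moves by at most $\gamma_k\|\nu_{k,g}\|$, which gives the first claim. On $S_k$ we have $\langle u_{k,g},\nu_{k,g}\rangle\le\rho_{k,g}/\gamma_k$. Together with $(1-\rho/\delta)_+\rho\le\delta/4$, this gives (9).

**Surviving groups.** Let $\nu'$ equal $\nu_k$ on $S_k$ and zero elsewhere, and put $y:=x_k-\alpha_k\nu'$. The gradient of $z\mapsto h_\delta(\|z\|)$ is the projection of $z/\delta$ onto the unit ball, so it is $1/\delta$-Lipschitz. For wide $g\in S_k$, therefore,
$$h_\delta(\|y_g\|)\le h_\delta(\rho_{k,g})-\alpha_k\min\{1,\rho_{k,g}/\delta\}\langle u_{k,g},\nu_{k,g}\rangle+\frac{\alpha_k^2}{2\delta}\|\nu_{k,g}\|^2.$$
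A surviving singleton does not cross zero, so $|y_g|=\rho_{k,g}-\alpha_k\langle u_{k,g},\nu_{k,g}\rangle$. Multiplying these relations by $\lambda$ and adding the smoothness inequality for $f$ yields
$$\psi_\delta(y)\le\psi_\delta(x_k)-\alpha_k\langle G_k,\nu'\rangle+\frac{\alpha_k^2}2\Big(L+\frac\lambda\delta\Big)\|\nu_k\|^2+\alpha_k\lambda B_k.$$

**Projected groups.** Replacing $\nu'$ by $\nu_k$ in the inner product costs at most $\alpha_kM^2|D_k|$. To pass from $y$ to $x_{k+1}$, we zero $|D_k|$ blocks, each of norm less than $\gamma_kM$. This raises $f$ by at most $\gamma_kM^2|D_k|$ and does not raise the penalty. Since $\alpha_k\le\gamma_k$, (8) follows. ∎

Now apply Lemma 1 at step $t$ with $\delta=\sqrt{\alpha_t}$, and define
$$\xi_t:=\alpha_t\langle G_t,G_t-\nu_t\rangle,\qquad \beta_t:=\frac{LM^2}2\alpha_t^2+\Big(\frac{\lambda M^2}2+\frac{m\lambda}{4\gamma_t}\Big)\alpha_t^{3/2}.$$
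For nonincreasing steps the inequalities telescope, because $\psi_\delta$ is monotone in $\delta$. Along any run of Half-Space Steps from $x_k$ to $x_l$, we get
$$\psi(x_l)+\sum_{t=k}^{l-1}\alpha_t\|G_t\|^2\le\psi(x_k)+\frac{m\lambda\sqrt{\alpha_k}}2+\sum_{t=k}^{l-1}\big(\xi_t+\beta_t+2\gamma_tM^2|D_t|\big). \tag{10}$$
Here $\mathbb E_t\xi_t=0$ and $|\xi_t|\le2M^2\alpha_t$.

### A.2 Projection Probability

Let $q_{k,g}:=\mathbb P_k(g\in D_k)$.

**Lemma 2.** *Under Assumption 1, every $g\in I(x_k)$ satisfies*
$$\langle u_{k,g},G_{k,g}\rangle\le\rho_{k,g}/\gamma_k+Mq_{k,g}. \tag{11}$$
*Without revival, $\mathbb E\sum_kq_{k,g}\le1$. With or without revival, $q_{k,g}\to0$ almost surely on the event that only finitely many projections occur.*

*Proof.* By (4), $\langle u_{k,g},\nu_{k,g}\rangle-\rho_{k,g}/\gamma_k\le M\,\mathbf 1\{g\in D_k\}$. Applying $\mathbb E_k$ gives (11). Without revival each group is projected at most once, which gives the second claim. The third is Lévy's conditional Borel–Cantelli lemma: almost surely, $\sum_kq_{k,g}<\infty$ if and only if $g\in D_k$ for finitely many $k$. ∎

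### A.3 Convergence of the Half-Space Step

There is no revival in this section. The sets $I(x_k)$ are therefore nonincreasing. After a finite random time $T$, we have $D_k=\emptyset$ and $I(x_k)=I_\infty$ for a fixed set $I_\infty$.

**Theorem 1 (Exact floor).** *Let Assumptions 1 and 2 hold. Let $\epsilon_k\in[0,1)$ be deterministic, and define $\Gamma$ by (1) with $\epsilon:=\liminf_k\epsilon_k$. For every $x_N$, almost surely,*
$$\liminf_{k\to\infty}\|G_k\|^2\ \le\ \limsup_{K\to\infty}\frac{\sum_{k=N}^K\alpha_k\|G_k\|^2}{\sum_{k=N}^K\alpha_k}\ \le\ \Gamma. \tag{12}$$
*For every $m,\lambda,\sigma,\epsilon$, the constant $\Gamma$ is the smallest bound valid on all instances, for either quantity. It vanishes if and only if $m=0$ or $\epsilon_k\to1$.*

*Proof.* **Proof Sketch.** Each term of the minimum in (1) comes from its own potential, and sharpness is Proposition 1. The first inequality of (12) holds because $\sum\alpha_k=\infty$. Denote the middle quantity by $A$, and note that $A\le M^2$.

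**The smoothed potential.** Fix $s\in(0,1)$. Set $\delta_k:=\lambda\alpha_k/(2s)$ and $V_k:=\psi_{\delta_k}(x_k)$. Since $\delta_k$ is nonincreasing, Lemma 1 gives, for $k\ge T$,
$$V_{k+1}\le V_k-\alpha_kY_k+\frac{LM^2}2\alpha_k^2+\alpha_k\frac{m\lambda^2(1-\epsilon_k)}{8s},\qquad Y_k:=\langle G_k,\nu_k\rangle-s\|\nu_k\|^2.$$
We have $\mathbb E_kY_k\ge(1-s)\|G_k\|^2-s\sigma_k^2$. The martingale $\sum_{k\ge N}\alpha_k(Y_k-\mathbb E_kY_k)$ converges almost surely, and $V_k\ge\min\psi$. Sum from $T$ to $K$, divide by $\sum_{k=N}^K\alpha_k$, and let $K\to\infty$. This gives
$$(1-s)A\le s\sigma^2+\frac\kappa{4s}. \tag{13}$$

If $\kappa=0$, letting $s\to0$ along a sequence gives $A=0$. Otherwise, let $\Gamma_0\ge\kappa$ be the second term in (1), so that $\Gamma_0^2=\kappa(\Gamma_0+\sigma^2)$. Choose $s=\kappa/(2\Gamma_0)\le1/2$. The right side of (13) becomes
$$\frac{\Gamma_0-\kappa}2+\frac{\Gamma_0}2=(1-s)\Gamma_0.$$
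Hence $A\le\Gamma_0$.

**The potential without wide groups.** Let $\psi^\circ$ be $\psi$ with the penalties of the wide groups omitted. It is bounded below. Let $w_k$ have blocks $u_{k,g}$ on the nonzero wide groups and zero blocks elsewhere. As in Lemma 1, for $k\ge T$,
$$\psi^\circ(x_{k+1})\le\psi^\circ(x_k)-\alpha_k\langle G_k-\lambda w_k,\nu_k\rangle+\frac{LM^2}2\alpha_k^2.$$
Since $\|w_k\|^2\le m$, the inner product has conditional mean at least $(\|G_k\|^2-m\lambda^2)/2$. The same summation gives $A\le m\lambda^2$. ∎

To state the identification result, we say that we use *finite-sum sampling* if $f=\frac1J\sum_{i=1}^Jf_i$, each $f_i$ is continuously differentiable, and each step uses $\nabla f_i$ for a fresh uniform index $i$. Any fixed batch size is covered by treating each possible batch as one summand.

**Definition 1.** A zero group $g$ of $\bar x$ is *detectable* if either

- $\|\nabla_gf(\bar x)\|<\lambda$, or
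- we use finite-sum sampling and $\operatorname{conv}\{\nabla_gf_i(\bar x):1\le i\le J\}$ contains a vector of norm less than $\lambda$.

The first alternative is strict complementarity. The second is much weaker. At a stationary point it can fail only if $\|\nabla_gf(\bar x)\|=\lambda$ *and* $\langle\nabla_gf_i(\bar x),\nabla_gf(\bar x)\rangle$ is the same for all $i$. Indeed, if one of these inner products is below their average, moving from the mean toward that sample gradient reduces the norm.

**Theorem 2 (Convergence and identification).** *Let Assumptions 1 and 2 hold, with $\sum\alpha_k^{3/2}<\infty$. Run HSPG with the schedule (5) and any $\gamma\ge\alpha_N$, from any $x_N$.*

*(i) Almost surely, the iterates are bounded, $\psi(x_k)$ converges, and $\lim_kG_k=0$. Every accumulation point $\bar x$ satisfies $G(\bar x)=0$.*

*(ii) Almost surely, for every accumulation point $\bar x$, the set $I_\infty$ contains $I(\bar x)$ and contains no detectable zero group of $\bar x$. If all zero groups of $\bar x$ are detectable, then $I(x_k)=I(\bar x)$ for all large $k$.*

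*(iii) Let $\mathcal C$ be a connected component of $\{\psi\le\ell\}$ in which every zero of $G$ is a stationary point of $\psi$. Suppose that $x_N\in\mathcal C$ and*
$$\frac{m\lambda\sqrt{\alpha_N}}2+\sum_{k\ge N}\beta_k+(2p+1)\gamma M^2\le\frac\Delta2,\qquad\Delta:=\ell-\psi(x_N). \tag{14}$$
*Then the iterates stay in $\mathcal C$ and $\operatorname{dist}(0,\partial\psi(x_k))\to0$, with probability at least*
$$1-\exp\Big(-\frac{\Delta^2}{32M^4\sum_{k\ge N}\alpha_k^2}\Big).$$

The step sizes $\alpha_k=O(1/k)$ of [1] satisfy $\sum\alpha_k^{3/2}<\infty$. For a given $\Delta>0$, condition (14) holds once $\gamma$ is small and then $N$ is large. Suitable sets $\mathcal C$ are exhibited after Lemma 4.

*Proof.* **Proof Sketch.** Inequality (10) controls the gradient on groups that are not small, and Lemma 2 controls it on small groups. For (i) and (ii), we fix a sample path on which $\sum\xi_k$ converges and all $q_{k,g}\to0$. Almost every path has these properties.

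**Convergence of the objective.** The series on the right of (10) converges. Hence $\psi(x_k)$ is bounded above, the iterates are bounded, and
$$\sum_k\alpha_k\|G_k\|^2<\infty. \tag{15}$$
Moreover, (10) gives $\limsup_l\psi(x_l)\le\psi(x_k)+o(1)$ as $k\to\infty$. So $\psi(x_k)$ converges.

**Convergence of the reduced gradient.** Fix $g\in I_\infty$ and consider
$$\phi_1(x):=(\|\nabla_gf(x)\|-\lambda)_+,\qquad \phi_2(x):=\Big\|\min\{\|x_g\|,1\}\nabla_gf(x)+\frac{\lambda x_g}{\max\{\|x_g\|,1\}}\Big\|.$$
Both functions are Lipschitz. We have $\phi_1(x_k)\le\|G_k\|$ and $\phi_2(x_k)=\min\{\rho_{k,g},1\}\|G_{k,g}\|\le\|G_k\|$. Also $\|x_{k+1}-x_k\|\le M\alpha_k$ for $k\ge T$. By (15) and Lemma 3, both $\phi_1(x_k)$ and $\phi_2(x_k)$ tend to zero.

Expanding $\|G_{k,g}-\lambda u_{k,g}\|^2$ and using (11),
$$\|G_{k,g}\|^2=\|\nabla_gf(x_k)\|^2-\lambda^2+2\lambda\langle u_{k,g},G_{k,g}\rangle\le M\phi_1(x_k)+\frac{2\lambda\rho_{k,g}}\gamma+2\lambda Mq_{k,g}.$$
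Fix $\theta\in(0,1)$. Use this bound when $\rho_{k,g}<\theta$, and use $\|G_{k,g}\|\le\phi_2(x_k)/\theta$ otherwise. We obtain $\limsup_k\|G_{k,g}\|^2\le2\lambda\theta/\gamma$. As $\theta$ is arbitrary, $G_k\to0$.

If $\bar x$ is an accumulation point and $\bar x_g\ne0$, then $g\in I_\infty$ and $G(\cdot)_g$ is continuous at $\bar x$. Thus $I(\bar x)\subseteq I_\infty$ and $G(\bar x)=0$.

**Identification.** Suppose that $\bar x_g=0$ and $g\in I_\infty$. Choose a subsequence along which $x_k\to\bar x$ and $u_{k,g}$ tends to a unit vector $\bar u$. Passing to the limit in (11) gives $\langle\bar u,\nabla_gf(\bar x)\rangle\le-\lambda$. So $\|\nabla_gf(\bar x)\|\ge\lambda$.

Under finite-sum sampling, $q_{k,g}$ is a multiple of $1/J$, so it is eventually zero. For all large $k$ and *every* $i$, (4) then gives
$$\langle u_{k,g},\nabla_gf_i(x_k)\rangle+\lambda\le\rho_{k,g}/\gamma.$$
In the limit, all the vectors $\nabla_gf_i(\bar x)$ lie in the half-space $\{z:\langle\bar u,z\rangle\le-\lambda\}$. Their convex hull therefore misses the open ball of radius $\lambda$. Hence $g$ is not detectable, which proves (ii).

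**Full stationarity.** By the maximal Azuma–Hoeffding inequality, $\sup_l\sum_{t=N}^{l}\xi_t\le\Delta/2$ with at least the stated probability. Work on this event. At most $p$ projections occur, so (10) and (14) give $\psi(x_l)\le\ell-\gamma M^2$ for all $l\ge N$.

Each step has length at most $\gamma M$, and $\psi$ is $M$-Lipschitz. So every segment $[x_l,x_{l+1}]$ lies in $\{\psi\le\ell\}$, and the iterates stay in the compact set $\mathcal C$. By (i), every accumulation point $\bar x$ is stationary. In particular $\|\nabla_gf(\bar x)\|\le\lambda$ for every $g$. By compactness $v(x_k)\to0$, and (3) completes the proof. ∎

**Corollary 1 (Rates).** *Let Assumption 1 hold. Fix $\gamma$ and $x_N$, and take $K$ steps with a constant step size $\alpha\le\gamma$ and the schedule (5). Let $E_K$ be the average of $\mathbb E\|G_k\|^2$ over these steps.*

*(i) If $\alpha=K^{-2/3}$, then $E_K=O(K^{-1/3})$.*

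*(ii) Suppose there are $c,\pi>0$ with $\mathbb P_k(\langle u_{k,g},\nu_{k,g}-G_{k,g}\rangle>c)\ge\pi$ for every $k$ and every nonzero wide group. If $\alpha=K^{-1/2}$, then $E_K=O(K^{-1/2})$, as for smooth stochastic gradient descent.*

*Proof.* Taking expectations in (10) gives $E_K=O(1/(\alpha K)+\sqrt\alpha)$, which proves (i).

For (ii), use Lemma 1 with $\delta=\gamma c$. Since $\langle u_{k,g},\nu_{k,g}\rangle>0$ when $g\in D_k$,
$$\mathbb E_k\big[\mathbf 1\{g\in S_k\}\langle u_{k,g},\nu_{k,g}\rangle\big]\le\langle u_{k,g},G_{k,g}\rangle\le M.$$
So $g$ can contribute positively to $\mathbb E_kB_k$ only if $\rho_{k,g}<\gamma c$ and $\langle u_{k,g},G_{k,g}\rangle>0$. In that case $q_{k,g}\ge\pi$ by (4). Lemma 2 now gives $\sum_k\mathbb EB_k\le mM/\pi$. Summing (8) yields $E_K=O(1/(\alpha K)+\alpha)$. ∎

#### A.3.1 Support Lemmas

The first lemma is of a standard type in stochastic approximation.

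**Lemma 3.** *Under Assumption 2, let $\phi_k\ge0$ satisfy $\sum\alpha_k\phi_k^2<\infty$ and $|\phi_{k+1}-\phi_k|\le C\alpha_k$ for all large $k$. Then $\phi_k\to0$.*

*Proof.* For large $k$,
$$|\phi_{k+1}^3-\phi_k^3|\le3C\alpha_k(\phi_k+C\alpha_k)^2\le6C\alpha_k\phi_k^2+6C^3\alpha_k^3.$$
The right side is summable, so $\phi_k$ converges. The limit is zero because $\sum\alpha_k=\infty$. ∎

We call $f$ *tame* if its restriction to every closed ball is definable in an o-minimal structure. Real-analytic and semialgebraic functions are tame.

We use the Kurdyka–Łojasiewicz inequality in the following form [17]. Let $F$ be proper, lower semicontinuous and definable, with $\partial F(\bar x)\neq\emptyset$. Then there are $\eta>0$ and a continuous concave function $\varphi$ on $[0,\eta)$, with $\varphi(0)=0$ and with a continuous positive derivative on $(0,\eta)$, such that
$$\varphi'(F(y)-F(\bar x))\operatorname{dist}(0,\partial F(y))\ge1$$
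for all $y$ near $\bar x$ with $0<F(y)-F(\bar x)<\eta$.

**Lemma 4.** *Let $f$ satisfy (A1-1) and be convex or tame. Every $\bar x$ has a neighborhood on which $\psi(y)-\psi(\bar x)\le\|G(y)\|$.*

*Proof.* Near $\bar x$ we have $I(y)\supseteq I(\bar x)$. There are finitely many such supports, so we may fix $I=I(y)$. Let $F$ be the restriction of $\psi$ to the subspace of vectors supported on $I$. This subspace contains $\bar x$, and $\partial F(y)=\{G(y)\}$. Put $d:=\psi(y)-\psi(\bar x)$, and assume $d>0$.

If $f$ is convex, then $d\le\|G(y)\|\|y-\bar x\|$, which suffices. If $f$ is tame, the inequality above and concavity give
$$d\le d\,\varphi'(d)\|G(y)\|\le\varphi(d)\|G(y)\|.$$
Finally, $\varphi(d)\le1$ for $y$ near $\bar x$. ∎

For such $f$, Theorem 2(iii) applies around every global minimizer. By Lemma 4, the set of global minimizers has a neighborhood in which every zero of $G$ is a global minimizer. This neighborhood contains $\{\psi\le\ell\}$ for $\ell$ slightly above $\min\psi$.

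It also applies around every strict local minimizer $x^*$. By Lemma 4, $x^*$ is the only zero of $G$ in a small ball. Choose $\ell$ strictly between $\psi(x^*)$ and the minimum of $\psi$ on the boundary sphere. In this case the theorem gives $x_k\to x^*$.

### A.4 Dispensing With the Initialization Stage

**Theorem 3 (Full stationarity from any start).** *Let Assumptions 1 and 2 hold, let $\alpha_k=O(1/k)$, and let $f$ be convex or tame. Run Algorithm 1 from any $x_N$ with any $\gamma>0$. Almost surely:*

*(i) only finitely many revivals and projections occur, and $I(x_k)$ is eventually constant;*

*(ii) the iterates are bounded, $\psi(x_k)$ converges, and $\lim_k\operatorname{dist}(0,\partial\psi(x_k))=0$;*

*(iii) the identification statement of Theorem 2(ii) holds.*

*Proof.* **Proof Sketch.** A late revival lowers $\psi$ permanently by more than the current norm of $G$. Lemma 4 rules this out near an accumulation point, so revivals stop. Theorem 2 then applies, and the failed tests force $v$ to zero.

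Let $y_j$ be the iterate just before test $j$, and let $x_{2^j}$ be the iterate just after it. Let $d_j$ be the norm of the error of the averaged gradient. Since $\mathbb Ed_j^2\le M^2/j^4$, we have $\sum_jj^2d_j^2<\infty$ almost surely. Hence $jd_j\to0$. Also
$$\|\hat G_j-G(y_j)\|\le d_j,\qquad\|\hat v_j-v(y_j)\|\le d_j,$$
where the second bound holds because group soft-thresholding is nonexpansive.

**Gain from a revival.** Let $\hat g$ be the averaged gradient. The vector $\hat v_j$ is supported on the zero groups of $y_j$, and
$$\langle\hat g,\hat v_j\rangle-\lambda\sum_g\|\hat v_{j,g}\|=\|\hat v_j\|^2.$$
Smoothness of $f$ therefore gives
$$\psi(y_j-\hat v_j/L)\le\psi(y_j)-\frac{\|\hat v_j\|^2}{2L}+\frac{d_j\|\hat v_j\|}L.$$
If test $j$ revives and $j$ is large, then $\|\hat v_j\|\ge2\sqrt{L/j}\ge4d_j$ and $d_j\le1/(2j)$. Consequently
$$\psi(x_{2^j})\le\psi(y_j)-\frac{\|\hat v_j\|^2}{4L}\le\psi(y_j)-\|G(y_j)\|-\frac1{2j}. \tag{16}$$

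**Loss between tests.** Define
$$R_i:=\frac{m\lambda\sqrt{\alpha_{2^i}}}2+\sum_{2^i\le t<2^{i+1}}\beta_t+\max_{2^i\le l<2^{i+1}}\Big|\sum_{t=2^i}^{l}\xi_t\Big|.$$
For $t$ in this range, $\alpha_t=O(2^{-i})$ and $1/\gamma_t=O(i^3)$, with deterministic constants. Doob's inequality gives $\mathbb ER_i=O(i^32^{-i/2})$. So $\sum_i2^{i/4}R_i<\infty$ almost surely.

By (10), between tests $i$ and $i+1$ the objective exceeds $\psi(x_{2^i})$ by at most $R_i$ plus the projection costs $2\gamma_tM^2|D_t|$. After a revival at a large index $i$, we have $\gamma_t\le i^{-3}$. At most $p$ projections occur before the next revival, so their total cost is at most $2pM^2i^{-3}$.

**Revivals stop.** Suppose that infinitely many revivals occur. By (16), all late revivals decrease $\psi$. For every large revival index $j$ and every $j'>j$, it follows that
$$\psi(y_{j'})\le\psi(y_j)-\|G(y_j)\|-\frac1{2j}+\sum_{i\ge j}\big(R_i+2pM^2i^{-3}\big)\le\psi(y_j)-\|G(y_j)\|-\frac1{4j},$$
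because the sum is $O(j^{-2})$. In particular, $(y_j)$ is bounded. Choose a subsequence of revival indices along which $y_j\to\bar x$. Letting $j'\to\infty$ along this subsequence gives
$$\psi(y_j)-\psi(\bar x)>\|G(y_j)\|$$
for all its large indices $j$. This contradicts Lemma 4. After the last revival the support can only shrink, which proves (i).

**Stationarity and identification.** Eventually $\gamma_k$ is constant and only Half-Space Steps move the iterate. Almost surely $\sum\xi_k$ converges, and $q_{k,g}\to0$ by Lemma 2. The pathwise proof of Theorem 2(i) and (ii) therefore applies to the tail of the sequence. It gives boundedness, convergence of $\psi(x_k)$, $G_k\to0$, and (iii).

For large $j$, test $j$ does not revive. Thus $y_j=x_{2^j}$ and $\|\hat v_j\|^2<4L(\|\hat G_j\|+1/j)\to0$. Hence $v(x_{2^j})\to0$. For large $j$ and $2^j\le k<2^{j+1}$,
$$\|x_k-x_{2^j}\|\le\Big(\sum_{2^j\le t<2^{j+1}}\alpha_t\Big)\sup_{t\ge2^j}\|G_t\|+\Big\|\sum_{t=2^j}^{k-1}\alpha_t(\nu_t-G_t)\Big\|.$$
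The sum of step sizes is $O(1)$, and the martingale $\sum\alpha_t(\nu_t-G_t)$ converges. So the right side tends to zero as $j\to\infty$, uniformly in $k$. On a fixed support $v$ is $L$-Lipschitz, and therefore $v(x_k)\to0$. Together with (3), this proves (ii). ∎
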